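\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mU}{\mathrm{U}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A Matrix Form of Costa's EPI for Randomly Rotated Vectors,\\ and the Rate Region of Isotropic Codes on Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
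Costa's entropy power inequality (EPI) expresses the information that a vector conveys through white Gaussian noise as a minimum of Gaussian expressions. We extend this formula, in the limit of large dimension, to several independent power-limited vectors mixed by arbitrary bounded matrices, which need not commute. Each vector is assumed to undergo its own random rotation, known to the observer. As a consequence, we determine the rate region of rotation-invariant code ensembles on the $k$-user Gaussian interference channel, with a strong converse: Gaussian superposition with $k$ layers is optimal. For two users, this is the Gaussian Han--Kobayashi region without time sharing. On two-receiver Gaussian broadcast channels, such ensembles cannot exceed Marton's region with Gaussian auxiliaries.
\end{abstract}

\vspace{-3ex}
\begin{center}
\rule{0.5\textwidth}{.4pt}
\end{center}

Let $X$ be a random vector in $\R^n$ with $\E\|X\|^2\le Pn$, let $Z\sim N(0,\I)$ be independent of $X$, and put $f(\gamma)=\frac1n I(X;\sqrt\gamma X+Z)$.\footnote{Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Vectors and matrices may depend on $n$, and $o_p(1)$ denotes a term that tends to zero in probability as $n\to\infty$. A \emph{random rotation} is Haar distributed on $SO(n)$. Spaces of continuous functions carry a metric for locally uniform convergence.} Costa's EPI \cite{costa} states that $N(t)=\frac{1}{2\pi e}e^{\frac2n h(X+\sqrt tZ)}$ is concave. Since $e^{2f(\gamma)}=\gamma N(1/\gamma)$, it places $f$ in the closed class
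\[
\cF_P=\big\{f:[0,\infty)\to\R \;:\; e^{2f}\text{ is concave and } 1\le e^{2f(\gamma)}\le 1+P\gamma\big\}.
\]
A concave function is the minimum of its tangent lines, so every $f\in\cF_P$ satisfies
\begin{align}
f(\gamma)=\min_{0\le x\le P}\Big\{f^*(x)+\tfrac12\log(1+\gamma x)\Big\},\qquad
f^*(x):=\sup_{\gamma\ge0}\Big\{f(\gamma)-\tfrac12\log(1+\gamma x)\Big\}.\label{costa}
\end{align}
Here $f^*$ is nonincreasing, lower semicontinuous, finite on $(0,\infty)$ and zero on $[P,\infty)$. Thus, at each noise level, $X$ behaves like a decoded message of rate $f^*(x)$ superposed on a Gaussian vector of power $x$.

Liu, Liu, Poor and Shamai \cite{llps} proposed a version of Costa's EPI with a matrix parameter, as a tool for converse theorems in vector Gaussian networks. Courtade, Han and Wu \cite{chw} showed that this version can fail for matrices that do not commute, and that it holds when they do.

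Our aim is to prove a matrix form of \eqref{costa} in which commutativity is replaced by generic orientation of the signals, and to derive converse theorems from it. Some assumption on orientation is needed. Two vectors may occupy the same half of the coordinates or complementary halves, and this changes the information in their sum while leaving their functions $f$ unchanged.

To accommodate arbitrary laws, we work with the information density $\imath(X;Y|T)=\frac1n\log\frac{p(Y|X,T)}{p(Y|T)}$, whose mean is $\frac1nI(X;Y|T)$. The \emph{profile} of $X$ is the random function
\[
f_X(\gamma)=\E\big[\imath(X;\sqrt\gamma X+Z)\,\big|\,X\big].
\]
It is asymptotically deterministic if, for instance, the coordinates of $X$ are i.i.d.\ and bounded. We write $f^{*C}$ for the transform in \eqref{costa} with the supremum restricted to $\gamma\le C$.

\begin{theorem}\label{main}
Fix $k\ge1$ and $0<C_0<C$. Let $X_1,\dots,X_k$ be random vectors in $\R^n$ with $\|X_i\|^2\le n$, let $\mU=(\mU_1,\dots,\mU_k)$ be random rotations, and let $Z\sim N(0,\I)$, all mutually independent. Let $\mH_1,\dots,\mH_k$ be any matrices with $\sum_i\mH_i\mH_i^T\preceq C_0\I$, and put $Y=\sum_i\mH_i\mU_iX_i+Z$. Then
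\begin{align}
\imath(X_1,\dots,X_k;Y|\mU)=\min_{x\in[0,1]^k}\Big\{\sum_i f_{X_i}^{*C}(x_i)+\frac1{2n}\log\det\Big(\I+\sum_i x_i\mH_i\mH_i^T\Big)\Big\}+o_p(1).\label{formula}
\end{align}
Moreover, the profiles $f_{X_i}$ lie in a fixed compact set, their distance to $\cF_1$ is $o_p(1)$, and for each $\gamma$ we have $\imath(X_i;\sqrt\gamma X_i+Z)=f_{X_i}(\gamma)+o_p(1)$.
\end{theorem}

Since the laws and matrices may vary arbitrarily with $n$, the errors are uniform over them. Suppose the normalized log-determinant in \eqref{formula} converges to $G(x)$; this convergence is uniform, the functions being equi-Lipschitz. Along a subsequence, the profiles converge in law to random elements $f_i\in\cF_1$. Jointly with them,
\begin{align}
\imath(X_1,\dots,X_k;Y|\mU)\ \longrightarrow\ \min_{x\in[0,1]^k}\Big\{\sum_if_i^*(x_i)+G(x)\Big\}\quad\text{in law}.\label{limit}
\end{align}
Indeed, this holds with $f_i^{*C}$ for every large $C$, and by compactness those minima increase to the one displayed.

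\begin{remark}
For $k=1$ and i.i.d.\ coordinates, a formula for this information was predicted by the replica method \cite{tuk,tcvs}. It was proved for matrices with an i.i.d.\ Gaussian factor in \cite{bmmk}, and for matrices with a narrow spectrum in \cite{lfsw}. Reeves \cite{reeves} conjectured that, in rotationally invariant networks, the contributions of the components add after a Legendre transform, and \eqref{formula} is an additivity of that kind. A replica prediction for several users with non-product signals appears in \cite{cyfcl}. The feature of \eqref{formula} that we exploit is its form: it is the information conveyed by Gaussian superposition codes.
\end{remark}

We give the consequences first. Consider the $k$-user interference channel
\[
Y_j=\sum_{i=1}^k\mH_{ji}X_i+Z_j,\qquad Z_j\sim N(0,\I),\qquad X_i\in\R^n,\quad \|X_i\|^2\le n,
\]
in which receiver $j$ wants the message of transmitter $j$. We assume that the operator norms of the matrices are bounded in $n$, and that the limits
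\begin{align}
G_j(x)=\lim_{n\to\infty}\frac1{2n}\log\det\Big(\I+\sum_ix_i\mH_{ji}\mH_{ji}^T\Big),\qquad x\in[0,1]^k,\label{G}
\end{align}
exist. The classical channel has $\mH_{ji}=h_{ji}\I$ and $G_j(x)=\frac12\log(1+\sum_ih_{ji}^2x_i)$. Other choices describe multiple antennas, intersymbol interference, or a realization of bounded ergodic fading known to the receivers.

Transmitter $i$ has a codebook of $e^{nR_i+o(n)}$ words, and the messages are independent and uniform. The codebooks may be random, and the receivers know them. We call the ensemble \emph{isotropic} if its law is unchanged when the codebooks are rotated by any $k$ separately chosen elements of $SO(n)$. Nothing is assumed about the internal structure of a codebook. Any $k$ codes, lattice codes for example, become isotropic after independent random rotations. Probabilities of error are averaged over the ensemble.

Let $\mathcal R$ be the set of $(R_1,\dots,R_k)$ for which there are power levels and cumulative rates
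\[
1=p_{i0}\ge p_{i1}\ge\dots\ge p_{ik}=0,\qquad 0=r_{i0}\le r_{i1}\le\dots\le r_{ik}=R_i\qquad(1\le i\le k)
\]
such that, for every $j$, the function
\begin{align}
\ell\in\{0,\dots,k\}^k\ \longmapsto\ \sum_ir_{i\ell_i}+G_j(p_{1\ell_1},\dots,p_{k\ell_k})\label{region}
\end{align}
has a minimizer with $\ell_j=k$.

\begin{theorem}\label{ic}
For the channel above, if $R\in\mathcal R$ and $0<\theta<1$, then some isotropic ensemble of rates $\theta R$ has vanishing probability of error. If $R\notin\mathcal R$, then for every isotropic ensemble of rates $R$, the probability that all receivers decode correctly tends to zero.
\end{theorem}

\begin{proof}
We start with the converse. Suppose that the probability of success is bounded below along a subsequence. By isotropy and averaging, the same is true for some deterministic codebooks subjected to independent random rotations $\mU_i$. Let $X_i$ now denote the codeword before rotation. By the Verd\'u--Han bound \cite{vh}, the probability that receiver $j$ is correct while $\imath(X_j;Y_j|\mU)\le R_j-\epsilon$ is at most $e^{-n\epsilon+o(n)}$.

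The density $\imath(X_j;Y_j|\mU)$ is the difference of two densities of the form \eqref{formula}, the second having $\mH_{jj}$ replaced by $0$. Pass to a further subsequence and apply \eqref{limit} to all $2k$ of them. With positive probability, the limiting profiles satisfy, for every $j$,
\begin{align}
R_j+\min_{x:\,x_j=0}\Big\{\sum_{i\ne j}f_i^*(x_i)+G_j(x)\Big\}\ \le\ \min_x\Big\{\sum_if_i^*(x_i)+G_j(x)\Big\}.\label{key}
\end{align}
Also $f_i\le R_i$, since each codeword has probability at least $e^{-nR_i-o(n)}$. Hence $f_i^*\le R_i$. Fix such a realization, and let $x^{(j)}$ attain the minimum on the left of \eqref{key}. Substituting $x^{(j)}$ on the right shows that $f_j^*(0)=R_j$ and that $x^{(j)}$ attains the minimum on the right too. Let $p_{i0},\dots,p_{ik}$ be the numbers $1,x_i^{(1)},\dots,x_i^{(k)}$ in decreasing order, with $x_i^{(i)}=0$ last, and let $r_{i\ell}=f_i^*(p_{i\ell})$. These arrays show that $R\in\mathcal R$.

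Achievability is ordinary superposition coding. Split message $i$ into $k$ parts, part $m$ taking $\lceil e^{n\theta(r_{im}-r_{i,m-1})}\rceil$ values. Attach an independent $N(0,(p_{i,m-1}-p_{im})\I)$ vector to each value of the first $m$ parts, and transmit the sum of the $k$ vectors selected by the message.

Fix $j$ and a minimizer $\ell^*$ of \eqref{region} with $\ell^*_j=k$. We may assume that $Y_j$ has dimension at most $kn$. For $\ell\le\ell^*$ coordinatewise, let $q_\ell$ be the Gaussian density of $Y_j$ given the first $\ell_i$ vectors of each user $i$, and set
\[
\rho_\ell=\sum_i(r_{i\ell_i^*}-r_{i\ell_i}),\qquad \Delta_\ell=G_j\big((p_{i\ell_i})_i\big)-G_j\big((p_{i\ell^*_i})_i\big).
\]
The receiver searches for values of the first $\ell_i^*$ parts of each message $i$ such that $\frac1n\log(q_{\ell^*}/q_\ell)>\Delta_\ell-\epsilon$ for all $\ell\le\ell^*$. The true values pass with probability tending to one, by the law of large numbers for $\chi^2$ variables. Consider a false candidate whose longest common prefixes with the truth have lengths $\ell_i$. Its ratio $q_{\ell^*}/q_\ell$ has mean one, so it passes with probability at most $e^{-n(\Delta_\ell-\epsilon)}$. There are $O(e^{n\theta\rho_\ell})$ such candidates, and none if $\rho_\ell=0$. Minimality of $\ell^*$ gives $\rho_\ell\le\Delta_\ell$, so the error probability vanishes for small $\epsilon$.

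This remains true when all variances are multiplied by a constant slightly below one. Replacing codewords of squared norm exceeding $n$ by zero then enforces the power constraint and preserves isotropy.
\end{proof}

\begin{remark}
For $k=2$, the two layers are the common and private messages of Han and Kobayashi \cite{hk}, and $\mathcal R$ is their region with Gaussian inputs and no time sharing. The closest earlier converse we know is that of Bandemer, El Gamal and Kim \cite{bek}. They found the optimal rates for superposition ensembles generated letter by letter, and obtained entropy formulas with a similar minimum. In Theorem \ref{ic} the codebooks are arbitrary apart from their orientation. The layering, the number of layers and the Gaussian distribution all come out of the converse.
\end{remark}

The same method applies to the broadcast channel $Y_j=\mH_jX+Z_j$, $j=1,2$, with $\|X\|^2\le n$, bounded matrices, and limits $G_j:[0,1]\to\R$ as in \eqref{G}. There is now one codebook, indexed by a pair of independent uniform messages $(m_1,m_2)$ of rates $(R_1,R_2)$. Neither receiver is assumed to be degraded with respect to the other.

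\begin{theorem}\label{bc}
Suppose that, for an isotropic ensemble on this channel, the probability that both receivers decode correctly does not tend to zero. Then there are $0\le x_1,x_2\le x_0\le1$ such that $R_j\le G_j(1)-G_j(x_j)$ for $j=1,2$, and
\[
R_1+R_2\le\min_{j=1,2}\{G_j(1)-G_j(x_0)\}+\sum_{j=1}^2\{G_j(x_0)-G_j(x_j)\}-\beta,\qquad
\beta=\sup_{\gamma\ge0}\frac12\log\frac{1+\gamma x_0}{(1+\gamma x_1)(1+\gamma x_2)}.
\]
\end{theorem}

\begin{proof}
As before, take a deterministic codebook with a random rotation. Along a subsequence, let $f_0,f_1,f_2\in\cF_1$ be joint limits in law of the profile of $X$ and of its profiles conditional on $m_1$ and on $m_2$. For $Y=\sqrt\gamma X+Z$, independence of the messages shows that
\[
e^{n(\imath(X;Y)-\imath(X;Y|m_1)-\imath(X;Y|m_2))}=\frac{p(Y|m_1)\,p(Y|m_2)}{p(Y)\,p(Y|m_1,m_2)}
\]
has mean one. Hence $f_0\le f_1+f_2$ almost surely. The argument leading to \eqref{key} gives a realization with
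\[
R_j\le\min_x\{f_0^*(x)+G_j(x)\}-\min_x\{f_j^*(x)+G_j(x)\},\qquad j=1,2.
\]
Let $x_j$ attain the second minimum, and put $\rho_j=f_j^*(x_j)\ge0$. The concave function $e^{2f_0(\gamma)}$ lies below the convex function $e^{2\rho_1+2\rho_2}(1+\gamma x_1)(1+\gamma x_2)$. Some line $e^{2\rho_0}(1+\gamma x_0)$ with $\rho_0,x_0\ge0$ therefore lies between them. We may take $x_0\le1$, since otherwise the line $1+\gamma$ will do. It follows that $f_0^*(x_0)\le\rho_1+\rho_2-\beta$. If $x_0<\max(x_1,x_2)$, raise it to that value; then $\beta=0$ and the inequality persists. Thus
\[
R_j\le\min\{G_j(1),\ \rho_1+\rho_2-\beta+G_j(x_0)\}-\rho_j-G_j(x_j).
\]
The first alternative gives the individual bounds. Using the first for one receiver and the second for the other gives the bound on the sum.
\end{proof}

\begin{remark}
These are the inequalities of Marton's inner bound \cite{marton} for jointly Gaussian variables with $\mathsf{Var}(X|A_0)=x_0$ and $\mathsf{Var}(X|A_0,A_j)=x_j$. Indeed, write $x_j=x_0\sin^2\theta_j$ with $\theta_j\in[0,\pi/2]$. Then $\beta=-\log\sin(\theta_1+\theta_2)$ if $\theta_1+\theta_2<\pi/2$, and $\beta=0$ otherwise. This is the least value of $I(A_1;A_2|A_0)$ for such variables. The auxiliary white-noise observation in the proof is Ozarow's device \cite{ozarow}.
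\end{remark}

It remains to prove Theorem \ref{main}. We first study two vectors observed at a $2\times2$ matrix signal-to-noise ratio $\Gamma$. Rotation invariance will force the limiting information to have, wherever it is differentiable, the gradient of one of the Gaussian expressions
\[
L_{x,y}(\Gamma)=\tfrac12\log\det\big(\I+\Gamma\diag(x,y)\big).
\]
The first lemma integrates this local statement. Identifying a limiting information through a first-order equation and concavity is an idea we take from Chen, Mourrat and Xia \cite{cmx}.

\begin{lemma}\label{pde}
Let $F$ be continuous and concave on the positive semidefinite $2\times2$ matrices. Suppose that:
\begin{enumerate}
\item[(i)] $F(\diag(\gamma_1,\gamma_2))=f_1(\gamma_1)+f_2(\gamma_2)$ with $f_1,f_2\in\cF_P$;
\item[(ii)] at each $\Gamma\succ0$ where $F$ is differentiable, $\nabla F(\Gamma)=\nabla L_{x,y}(\Gamma)$ for some $(x,y)\in[0,P]^2$ depending on $\Gamma$;
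\item[(iii)] these $x$ and $y$ are nonincreasing in $\Gamma$ for the positive semidefinite ordering.
\end{enumerate}
Then $F(\Gamma)=\min_{x,y\in[0,P]}\{f_1^*(x)+f_2^*(y)+L_{x,y}(\Gamma)\}$ whenever $\Gamma_{12}\ge0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of polynomials $B(x,y)=a+bx+cy+dxy$ with $a,b,c,d>0$ and $ad\le bc$. Put $\kappa_i=e^{2f_i^*}$ and
\[
\Gamma_B=\frac1a\begin{pmatrix}b&\sqrt{bc-ad}\\ \sqrt{bc-ad}&c\end{pmatrix},\qquad
\cN(B)=ae^{2F(\Gamma_B)},\qquad \cM(B)=\min_{x,y\in[0,P]}\kappa_1(x)\kappa_2(y)B(x,y).
\]
We have $ae^{2L_{x,y}(\Gamma_B)}=B(x,y)$, so by continuity it suffices to prove $\cN=\cM$ on $\Omega$. When $ad=bc$, this follows from (i) and \eqref{costa}. When $ad<bc$ and $F$ is differentiable at $\Gamma_B$, (ii) gives
\begin{align}
(\partial_a,\partial_b,\partial_c,\partial_d)\,\cN=\frac{\cN(B)}{B(x,y)}\,(1,x,y,xy).\label{rankone}
\end{align}

We first show that $\cN\le\cM$. Fix $x_0\in(0,P]$. Each element of $\Omega$ is a positive multiple of exactly one
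\[
B_{v,p,q}(x,y)=1+p(x-x_0)+vy\big(1+q(x-x_0)\big),\qquad v>0,\quad 0<q\le p<1/x_0 .
\]
For $q<p$, the triple $(v,p,q)$ is a smooth coordinate system for $\Gamma_B$. So, for almost every $v$, identity \eqref{rankone} holds at almost every $(p,q)$. Fix such a $v$, and let
\[
\eta(p,q)=\big(\cN(B_{v,p,q})-\kappa_1(x_0)e^{2f_2(v)}\big)_+ .
\]
This function is continuous, and locally Lipschitz on $\{q<p\}$. It vanishes when $p=q$, because then $\cN=\cM\le\kappa_1(x_0)\min_y\kappa_2(y)(1+vy)$. By \eqref{rankone}, almost everywhere,
\[
\partial_p\eta=\pi\,(\partial_p+\partial_q)\eta,\qquad \pi=\frac1{1+vy}\in[0,1].
\]
On the line $p-q=\delta$ we have
\[
\Gamma_B=\diag(-1/x_0,\,v)+\frac{zz^T}{1-px_0},\qquad z=\big(x_0^{-1/2},\,(v\delta x_0)^{1/2}\big)^T .
\]
This matrix increases with $p$, so $\pi$ is nondecreasing along the line by (iii). For $0<q_0<p_0<1/x_0$, let $J(\delta)=\int_{q_0}^{p_0-\delta}\eta(q+\delta,q)\,dq$. Integration by parts along the segment gives, for almost every $\delta$,
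\[
J'(\delta)=\int\pi\,d\eta-\eta_{\rm end}=-\int\eta\,d\pi-(\pi\eta)_{\rm start}-\big((1-\pi)\eta\big)_{\rm end}\le0 .
\]
Since $J(0)=0$ and $\eta\ge0$, we get $\eta=0$, and by continuity this holds for every $v$. Hence
\[
\cN(B_{v,p,q})\le\kappa_1(x_0)e^{2f_2(v)}\le\kappa_1(x_0)\kappa_2(y_0)B_{v,p,q}(x_0,y_0)
\]
for every $y_0$. By homogeneity, the outer inequality holds for all $B\in\Omega$. It extends to $x_0=0$ because $\kappa_1$ is nonincreasing. Thus $\cN\le\cM$.

For the opposite inequality we smooth $\cM$. With $\xi_i=iP/r$, let
\[
\cM_r(B)=\Big(\sum_{i,j=1}^r\big[\kappa_1(\xi_i)\kappa_2(\xi_j)B(\xi_i,\xi_j)\big]^{-r}\Big)^{-1/r}.
\]
Then $\cM_r(B)\le B(P,P)$. Rounding a minimizer upward to the grid shows that $\cM_r\to\cM$ uniformly on compact subsets of $\Omega$. The gradient of $\cM_r$ is a positive multiple of $\sum_{i,j}\omega_{ij}(1,\xi_i,\xi_j,\xi_i\xi_j)$, where $\omega_{ij}=\kappa_1(\xi_i)^{-r}\kappa_2(\xi_j)^{-r}B(\xi_i,\xi_j)^{-r-1}$. Since
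\[
B(x,y)B(x',y')-B(x,y')B(x',y)=(ad-bc)(x'-x)(y'-y),
\]
all $2\times2$ minors of $(\omega_{ij})$ are nonnegative. The Cauchy--Binet formula now gives
\begin{align}
\partial_a\cM_r\,\partial_d\cM_r\ge\partial_b\cM_r\,\partial_c\cM_r.\label{tp}
\end{align}

Suppose that $\cN(B_0)<\cM(B_0)$. Choose $\Lambda$ larger than the coefficients of $B_0$, and on $\Omega\cap\{b,c<\Lambda\}$ define
\[
\psi=a^{-2}+d^{-2}+(\Lambda-b)^{-1}+(\Lambda-c)^{-1}.
\]
Fix $\epsilon>0$ such that $\cN-\cM+\epsilon\psi<0$ at $B_0$. Because $ad\le bc<\Lambda^2$, we have $B(P,P)=O(1+a^{-1}+d^{-1})$, and the set $\{\epsilon\psi\le B(P,P)\}$ is compact. The function $\cN-\cM_r+\epsilon\psi$ is positive outside this set. For large $r$, it is also positive where $ad=bc$, and it is negative at $B_0$. It therefore has a minimum at an interior point $B$.

At $\Gamma_B$, the concave function $F$ is touched from below by a smooth function, so it is differentiable there. Thus \eqref{rankone} applies, and $\nabla\cM_r=\nabla\cN+\epsilon\nabla\psi$. The entries of $\nabla\cM_r$ and $\nabla\cN$ are nonnegative, while those of $\nabla\psi$ have signs $(-,+,+,-)$. Consequently
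\[
\partial_a\cM_r\,\partial_d\cM_r<\partial_a\cN\,\partial_d\cN=\partial_b\cN\,\partial_c\cN<\partial_b\cM_r\,\partial_c\cM_r,
\]
which contradicts \eqref{tp}.
\end{proof}

We next verify (ii) and (iii). Let $X,V\in\R^n$ satisfy $\|X\|^2\le n$ and $\|V\|^2\le Pn$, where $P\ge1$, and let $T$ be side information. For now, the triple $(X,V,T)$ may have any joint law. Let $\mU$ be an independent random rotation, let $W$ be the $2\times n$ matrix with rows $\mU X$ and $V$, and let $Z$ be an independent $2\times n$ standard Gaussian matrix. For $\mS\in\R^{2\times2}$ put
\begin{align}
\imath_n(\mS)=\imath(W;\mS W+Z|T,\mU)=-\frac1n\log\int \exp\Big\{\langle Z,\mS u\rangle-\tfrac12\|\mS u\|^2\Big\}\,\mu(dw),\qquad u=w-W,\label{gibbs}
\end{align}
where $\mu$ is the law of $W$ given $(T,\mU)$. We have $\imath_n(0)=0$ and $\|u\|^2\le8Pn$. Hence, on bounded sets, $\imath_n$ is Lipschitz with constant $O(1+\|Z\|/\sqrt n)$.

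\begin{lemma}\label{ward}
Suppose that $\imath_n(\mS)=\Psi(\mS)+o_p(1)$ for every $\mS$, with $\Psi$ deterministic. Then $\Psi(\mS)=F(\mS^T\mS)$ for a continuous concave $F$ satisfying (ii) and (iii). Moreover, $F(\diag(\cdot,0))\in\cF_1$ and $F(\diag(0,\cdot))\in\cF_P$.
\end{lemma}

\begin{proof}
We use the matrix I-MMSE relation \cite{rpd}. It states that $\E\imath_n(\mS)$ is a concave function $F_n$ of $\Gamma=\mS^T\mS$, with gradient $\frac12\mM_n(\Gamma)$, where
\[
\mM_n=\tfrac1n\E(W-\bar W)(W-\bar W)^T,\qquad \bar W=\E[W\,|\,\mS W+Z,T,\mU].
\]
Since $\E\mU=0$, we have $\mM_n\preceq\frac1n\E WW^T\preceq P\I$. By uniform integrability, $F_n$ converges to a Lipschitz concave function $F$ with $\Psi(\mS)=F(\mS^T\mS)$. The last assertion of the lemma follows from Costa's EPI, applied conditionally on $(T,\mU)$, because a geometric mean of positive concave functions is concave.

Let $\Phi_\Gamma(\mD)=\mD(\I+\Gamma\mD)^{-1}$, so that $\Phi_{\Gamma+\Delta}=\Phi_\Delta\circ\Phi_\Gamma$ and $\nabla L_{x,y}=\frac12\Phi_\Gamma(\diag(x,y))$. For $\Gamma\succ0$, the map $\Phi_\Gamma$ is an order isomorphism from $\{\mD\succeq0\}$ onto $\{0\preceq\mM\prec\Gamma^{-1}\}$. For $\Delta\succeq0$, an observation at $\Gamma+\Delta$ is equivalent to independent observations at $\Gamma$ and at $\Delta$. Estimating $W-\bar W$ linearly from the second gives, as in \cite{bpps},
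\[
\mM_n(\Gamma+\Delta)\preceq\Phi_\Delta(\mM_n(\Gamma)).
\]
It follows that $\Phi_\Gamma^{-1}(\mM_n(\Gamma))$ lies between $0$ and $P\I$ and is nonincreasing in $\Gamma$. At points $\Gamma\succ0$ where $F$ is differentiable, $\mM_n\to\mM:=2\nabla F$, so $\mD=\Phi_\Gamma^{-1}(\mM)$ has the same two properties. We need only show that $\mD$ is diagonal. For $2\times2$ matrices, $\mD=(\mM-\det(\mM)\operatorname{adj}\Gamma)/\det(\I-\Gamma\mM)$, so the claim is
\begin{align}
\mM_{12}=-\Gamma_{12}\det\mM.\label{offdiag}
\end{align}

Fix such a point $\Gamma=\mS^T\mS$, and note that $\nabla\Psi(\mS)=\mS\mM$. We begin with a concentration argument of a kind familiar in Bayesian inference; see \cite{barbier}. Let $w,w',w''$ be conditionally independent samples from the posterior of $W$. Together with $W$, they are i.i.d.\ given the observations. Put $u=w-W$ and $z=Z-\mS u$, and define $u',z'$ likewise. For a $2\times2$ matrix $\mE$, \eqref{gibbs} shows that the posterior average of $e^{\langle\mE,zu^T\rangle}$ is at most
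\[
\exp\big\{-n\big(\imath_n(\mS+\mE)-\imath_n(\mS)\big)+4Pn\|\mE\|^2\big\}.
\]
Apply Markov's inequality, with $\mE$ a small positive or negative multiple of each matrix unit. Since $\Psi$ is differentiable at $\mS$, we obtain $\frac1nzu^T\to-\mS\mM$ in probability. Exchanging $W$ and $w$ sends $(z,u)$ to $(Z,-u)$. Therefore
\begin{align}
\tfrac1nzu^T\to-\mS\mM,\qquad\tfrac1nZu^T\to\mS\mM,\qquad\tfrac1nuu^T=\tfrac1n\mS^{-1}(Z-z)u^T\to2\mM.\label{overlap}
\end{align}

The last limit holds for the difference of any two of the four samples. Writing subscripts for rows, polarization gives $\frac1n(W_i-w_i)\cdot(w_i'-w_i'')\to0$. This variable is bounded, and its second moment is $4n^{-2}\E\Tr\mathrm K_i^2$, where $\mathrm K_i$ is the posterior covariance of row $i$. Hence $\E\Tr(\mathrm K_i\mathrm K_j)=o(n^2)$ for all $i,j$. In other words, after centering at $\bar W$, rows of distinct samples have inner products $o(n)$ in $L^2$. Thus $\frac1nu'u^T$ differs by $o_p(1)$ from the symmetric matrix $\frac1n(W-\bar W)(W-\bar W)^T$. Polarizing once more,
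\begin{align}
\tfrac1nu'u^T\to\mM,\qquad\text{and so}\qquad\tfrac1nz'u^T=\tfrac1nZu^T-\tfrac1n\mS u'u^T\to0.\label{cross}
\end{align}

Now we use the rotation. For a skew-symmetric $\mA$, replacing $\mU$ by $e^{s\mA}\mU$ does not change $\E[u_2\cdot\mA u_1]$. Differentiate at $s=0$, holding $Z$, $T$ and the unrotated vectors fixed. The row $u_1$ has derivative $\mA u_1$. The exponent in \eqref{gibbs} has derivative $g\cdot\mA u_1$, where $g$ is the first row of $\mS^Tz$. With $g'$ defined from $z'$, we get
\[
0=\E\big[u_2\cdot\mA^2u_1+(u_2\cdot\mA u_1)(g\cdot\mA u_1-g'\cdot\mA u_1')\big].
\]
Summing over $\mA=e_ie_j^T-e_je_i^T$ with $i<j$ gives
\[
(n-1)\E[u_1\cdot u_2]=\E\big[(u_2\cdot g)\|u_1\|^2-(u_1\cdot u_2)(u_1\cdot g)-(u_2\cdot g')(u_1\cdot u_1')+(u_2\cdot u_1')(u_1\cdot g')\big].
\]
Divide by $n^2$. Each term is then $O(1+\|Z\|/\sqrt n)$, so we may pass to the limit using \eqref{overlap} and \eqref{cross}. The terms containing $g'$ vanish, leaving
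\[
2\mM_{12}=-2(\Gamma\mM)_{12}\mM_{11}+2\mM_{12}(\Gamma\mM)_{11}=-2\Gamma_{12}\det\mM.
\]
This is \eqref{offdiag}.
\end{proof}

The third lemma removes the assumption that $\imath_n$ concentrates, and replaces one rotated vector by Gaussian noise. Write $\hat h(Y|T)=-\frac1n\log p(Y|T)$.

\begin{lemma}\label{replace}
Let $X$, the pair $(V,T)$, a random rotation $\mU$ and $Z_0\sim N(0,\I)$ be independent. Assume that $\|X\|^2\le n$, and that $\|V\|^2\le Pn$ with probability tending to one. Put $t=1/C$. Suppose that $g_n$ are random functions on $[0,1]$, with a common Lipschitz constant, such that $\hat h(V+\sqrt{t+x}\,Z_0|T)=g_n(x)+o_p(1)$ for each $x$. Then
\[
\hat h(\mU X+V+\sqrt t\,Z_0\,|\,T,\mU)=\min_{0\le x\le1}\{f_X^{*C}(x)+g_n(x)\}+o_p(1).
\]
Also, $f_X$ has the three properties listed at the end of Theorem \ref{main}.
\end{lemma}

\begin{proof}
We will twice condition on an event $\mathcal E$ determined by $(X,V,T)$ with $\PP(\mathcal E)=e^{-o(n)}$. Doing so multiplies the density $p(Y|T,\mU)$ of an observation $Y$ by $\PP(\mathcal E|Y,T,\mU)/\PP(\mathcal E|T)$. For any $\sigma$-field $\mathcal G$,
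\[
\PP\big(\PP(\mathcal E|\mathcal G)\le e^{-\epsilon n}\,\big|\,\mathcal E\big)\le e^{-\epsilon n}/\PP(\mathcal E).
\]
So $\hat h$ and $\imath$ change by $o_p(1)$ under the conditioned law. As a first application, we may assume that $\|V\|^2\le Pn$ always, with $P\ge1$.

Let $\Psi_n(\mS)=\E[\imath_n(\mS)|X,V,T]$. By \eqref{gibbs}, the gradient of $\imath_n(\mS)$ in $Z$ has norm $O(n^{-1/2})$, and its gradient in $\mU$ has norm $O(1+\|Z\|/\sqrt n)$. The Poincar\'e constant is $1$ for the Gaussian measure and $O(1/n)$ for $SO(n)$ \cite{meckes}. Thus
\begin{align}
\mathsf{Var}\big(\imath_n(\mS)\,\big|\,X,V,T\big)=O(1/n),\label{var}
\end{align}
uniformly in $(X,V,T)$. The functions $\Psi_n$ vanish at $0$ and are locally equi-Lipschitz, so they lie in a fixed compact set. By independence,
\begin{align}
\Psi_n(\diag(s_1,s_2))=f_X(s_1^2)+f_{V|T}(s_2^2),\qquad f_{V|T}(\gamma):=\Psi_n(\diag(0,\sqrt\gamma)).\label{additive}
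\end{align}

Take any subsequence along which $\Psi_n$ converges in law, and any $\Psi$ in the support of the limit. If $\delta_n\to0$ slowly enough, the event $\mathcal E=\{\operatorname{dist}(\Psi_n,\Psi)<\delta_n\}$ eventually has probability at least $1/n$. By \eqref{var} and the first paragraph, the model conditioned on $\mathcal E$ satisfies the hypothesis of Lemma \ref{ward}. This conditioning may make $X$ and $(V,T)$ dependent, which that lemma allows. The additivity in \eqref{additive} passes to $\Psi$, so (i) also holds, with $f_1\in\cF_1$ and $f_2\in\cF_P$. The assertions about $f_X$ follow.

Apply Lemma \ref{pde} at $\mS_0=\sqrt C\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, where $L_{x,y}=\frac12\log(1+Cx+Cy)$. Since $f_1^*$ vanishes on $[1,\infty)$, we may restrict to $x\le1$. Minimizing over $y$ by \eqref{costa} gives
\begin{align}
\Psi(\mS_0)=\min_{0\le x\le1}\Big\{f_1^*(x)+\tfrac12\log(1+Cx)+f_2\Big(\frac1{t+x}\Big)\Big\}.\label{onestep}
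\end{align}
We may replace $f_1^*$ by $f_1^{*C}$ here. To see this, let $x_C\in[0,1]$ attain the minimum in \eqref{costa} for $f_1(C)$. For $x\ge x_C$ the two transforms agree, because $(1+\gamma x_C)/(1+\gamma x)$ is nonincreasing in $\gamma$. For $x<x_C$, with either transform, the first two terms in \eqref{onestep} sum to at least $f_1(C)$, which is their sum at $x_C$. The third term is also at least its value at $x_C$.

After this replacement, both sides of \eqref{onestep} are continuous functions of $\Psi$. They agree on the support of every subsequential limit, so \eqref{onestep} holds for $\Psi_n$ up to $o_p(1)$. Finally, \eqref{var} gives
\begin{align*}
\hat h(\mU X+V+\sqrt t\,Z_0|T,\mU)&=\Psi_n(\mS_0)+\tfrac12\log(2\pi et)+o_p(1),\\
g_n(x)&=f_{V|T}\Big(\frac1{t+x}\Big)+\tfrac12\log(1+Cx)+\tfrac12\log(2\pi et)+o_p(1).
\end{align*}
The second error is uniform in $x\in[0,1]$ by equicontinuity, and the lemma follows.
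\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The statements about the profiles follow from Lemma \ref{replace} with $V=0$. Put $t=1/C$, and let $\mE_i$ be the projection onto the $i$th block of $\R^{kn}$. For $0\le m\le k$, let $W^{(m)}=(\mU_1X_1,\dots,\mU_mX_m,0,\dots,0)$. We claim that, for any independent $\xi\sim N(0,\Sigma)$ with $\Sigma\succeq t\I$ of bounded operator norm,
\begin{align}
\hat h(W^{(m)}+\xi\,|\,\mU)=\min_{x\in[0,1]^m}\Big\{\sum_{i\le m}f_{X_i}^{*C}(x_i)+\frac1{2n}\log\det2\pi e\Big(\Sigma+\sum_{i\le m}x_i\mE_i\Big)\Big\}+o_p(1).\label{induction}
\end{align}
For $m=0$, this is the law of large numbers. For $m\ge1$, write $\xi$ as the sum of $\xi'\sim N(0,\Sigma-t\mE_m)$ and an independent vector $\sqrt tZ_0$ placed in block $m$. Let $V$ be block $m$ of $\xi'$. Let $Y'$ consist of the other blocks of $W^{(m)}+\xi$, and let $T=(Y',\mU_1,\dots,\mU_{m-1})$. The left side of \eqref{induction} equals
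\[
\hat h(Y'|\mU)+\hat h(\mU_mX_m+V+\sqrt tZ_0\,|\,T,\mU_m).
\]
On the other hand, $\hat h(Y'|\mU)+\hat h(V+\sqrt{t+x}\,Z_0|T)$ is the left side of \eqref{induction} for $m-1$ and the covariance $\Sigma+x\mE_m$. The corresponding minimum is Lipschitz in $x$ with constant $C/2$. Take $g_n(x)$ to be that minimum less $\hat h(Y'|\mU)$. The induction hypothesis lets us apply Lemma \ref{replace}, which proves \eqref{induction} for $m$.

Now let $\mH=(\mH_1,\dots,\mH_k)$ and $0<\delta<C-C_0$. Append the rows $\sqrt\delta\,\I_{kn}$ to $\mH$, with fresh noise. By the representation in \eqref{gibbs}, this changes the information density by $O(\sqrt\delta)$ with probability tending to one. The enlarged observation has the sufficient statistic $W^{(k)}+\xi$, with $\Sigma=(\mH^T\mH+\delta\I)^{-1}$. Its information density is $\hat h(W^{(k)}+\xi|\mU)-\hat h(\xi)$. By \eqref{induction}, this is the right side of \eqref{formula} with the determinant term replaced by
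\[
\frac1{2n}\log\det\Big(\I+(\mH^T\mH+\delta\I)\sum_ix_i\mE_i\Big).
\]
The two determinant terms differ by at most $k\delta/2$. Letting $\delta\to0$ completes the proof.
\end{proof}

We end with a word on the scope of these results. Isotropy is a real restriction, and Theorem \ref{ic} does not determine the capacity region of the ordinary interference channel. Time sharing, interference alignment \cite{momk} and the non-Gaussian inputs of Abbe and Zheng \cite{az} all rely on preferred coordinates. What the theorem shows is that every gain over Gaussian superposition coding must rely on them, since it disappears when the codebooks are independently rotated. If instead the channel itself applies an independent random rotation to each whole input block, and only the receivers know these rotations, then $\mathcal R$ is its capacity region, with no restriction on the codes.

\begin{thebibliography}{99}\small
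\bibitem{costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{llps} R. Liu, T. Liu, H. V. Poor and S. Shamai, ``A vector generalization of Costa's entropy-power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{chw} T. A. Courtade, G. Han and Y. Wu, ``A counterexample to the vector generalization of Costa's EPI, and partial resolution,'' arXiv preprint, April 2017.
\bibitem{tuk} K. Takeda, S. Uda and Y. Kabashima, ``Analysis of CDMA systems that are characterized by eigenvalue spectrum,'' \emph{Europhys. Lett.}, vol. 76, 2006.
\bibitem{tcvs} A. Tulino, G. Caire, S. Verd\'u and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{bmmk} J. Barbier, N. Macris, A. Maillard and F. Krzakala, ``The mutual information in random linear estimation beyond i.i.d. matrices,'' \emph{Proc. IEEE ISIT}, 2018.
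\bibitem{lfsw} Y. Li, Z. Fan, S. Sen and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' arXiv:1710.04580.
\bibitem{cyfcl} B. \c{C}akmak, H. Yan, A. Fengler, G. Caire and L. Liu, ``An orthogonal approximate message passing framework for multiuser communications,'' arXiv:2606.26777.
\bibitem{vh} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{hk} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{bek} B. Bandemer, A. El Gamal and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
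\bibitem{marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
\bibitem{cmx} H.-B. Chen, J.-C. Mourrat and J. Xia, ``Statistical inference of finite-rank tensors,'' \emph{Ann. H. Lebesgue}, vol. 5, 2022.
\bibitem{rpd} G. Reeves, H. D. Pfister and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' \emph{Proc. IEEE ISIT}, 2018.
\bibitem{bpps} R. Bustin, M. Payar\'o, D. P. Palomar and S. Shamai, ``On MMSE crossing properties and implications in parallel vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{barbier} J. Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' \emph{Inf. Inference}, vol. 10, 2021.
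\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019, Chapter 5.
\bibitem{momk} A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{az} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\end{thebibliography}

\end{document}
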